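# Capacity Bounds and Optimal Constellation Shaping under Gaussian Noise with a Weak Impulsive Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much constellation shaping gains over a Gaussian input when weak impulsive noise (IN) is added to white Gaussian noise (WGN). The channel is real and memoryless, with a fixed average power constraint. The IN is symmetric, has power-law tails and has strength $\epsilon\to0$, as for $\alpha$-stable noise of dispersion $\epsilon$. We show that the gain is $\epsilon^{\kappa}$ up to powers of $\log(1/\epsilon)$, where $\kappa\in(1,2)$ is an explicit function of the signal-to-noise ratio (SNR) and does not depend on $\alpha$. Every capacity-achieving input has $(c+o(1))\log(1/\epsilon)$ points, with $c$ explicit, and their rescaled locations converge to the semicircle law. Asymptotically as many points are needed merely to match the Gaussian input, and a quadrature construction of this size attains the exponent $\kappa$.

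## I. Introduction

Receivers in power-line, underwater and dense wireless links see occasional large impulses on top of thermal noise. A standard model is the sum of WGN and symmetric $\alpha$-stable (S$\alpha$S) noise. Qi and Wang [1] bounded the capacity of this channel under a $p$-th moment constraint with $p<\alpha$, showed that their bounds meet at high power, and derived a shaping rule from them. One baseline in their simulations ignores the impulses and shapes for WGN. It suggests a question at fixed SNR and under the ordinary power constraint: *if the IN is weak, how much mutual information is lost by keeping the input that is optimal for WGN, and which constellation recovers it?*

Existing results give partial information. A Gaussian input never loses more than half a bit [2]. For finite-variance contamination, the first-order sensitivity of capacity is that of Gaussian contamination [3], so the shaping gain is not visible at that order. Heavy tails force the optimal input to be bounded [4], [5], and for Gaussian plus stable noise it is a finite constellation [5]. These results do not give its size or shape. Support counts are available for peak-limited Gaussian channels, from the bounds of [6] to the recent exact asymptotics in [7] and the works cited there. For pure WGN, finite constellations approach capacity exponentially fast but never reach it [8], [9].

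To our knowledge, neither the order of the gain nor the size of the optimal constellation was known under weak IN. Let $P$ be the SNR relative to the WGN, let $\epsilon$ be the IN strength in (2), and put $L=\log(1/\epsilon)$. Define

$$
\beta=\operatorname{arsinh}\frac1{\sqrt{2P}},\qquad
\kappa=\max_{0\le\theta\le\beta}\frac{1+\tanh\theta/\tanh\beta}{1+\theta/\beta},\qquad
M_*=\frac{\kappa L}{4\beta}. \tag{1}
$$

For fixed $P$ and $\epsilon\to0$, the contributions are as follows.

- We derive lower and upper bounds showing that capacity exceeds the rate of the Gaussian input by $\epsilon^\kappa L^{O(1)}$.
- We show that the smallest constellation matching the Gaussian input has $M_*+O(\log L)$ points. Every optimal input has $(1+o(1))M_*$ points with a semicircular limiting distribution. All but a vanishing fraction of them have Maxwell-Boltzmann (MB) probabilities, up to powers of $L$.

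Several tools are borrowed. Hermite perturbations of Gaussian inputs appear in [10], and our basis is the known eigenbasis of the Gaussian kernel [11]. Quadrature constellations are due to [8]. Testing against nonnegative polynomials is classical [12]. Mass points are counted as zeros of an analytic function in [6], and our count uses weighted potential theory in the manner of [13].

## II. Preliminary

In this section, we describe the noise, formulate the problem and introduce the coordinates used in the proofs.

### A. Channel Noise Model

Let $N=N_G+N_I$, where $N_G$ is standard normal and $N_I$ is independent of it, with a symmetric law $\nu=\nu_\epsilon$. Throughout, we assume that for some fixed $\alpha>0$ and $c_0\ge1$,

$$
\int_{|v|\le1}v^2\,d\nu\le c_0\epsilon,\qquad
\frac{\epsilon}{c_0|v|^{1+\alpha}}\le\frac{d\nu}{dv}\le\frac{c_0\epsilon}{|v|^{1+\alpha}}\quad(|v|>1), \tag{2}
$$

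where $\nu$ is absolutely continuous on $|v|>1$. By scaling, (2) holds for the S$\alpha$S law with characteristic function $e^{-\epsilon|t|^\alpha}$, $0<\alpha<2$. This is the exact noise model of [1], rather than its closed-form approximation. Condition (2) also holds for a Student-$t$ impulse that occurs with probability $\epsilon$.

We fix $P>0$, use natural logarithms, and take $\epsilon$ sufficiently small. The positive constants $c,C,K$ depend only on $P,\alpha,c_0$ and may change between occurrences. **We write $U\lesssim V$ for $U\le L^KV$.**

Let $\phi,g,G$ be the centered Gaussian densities of variances $1$, $P$ and $s=1+P$. Put $\langle y\rangle=1+|y|$, $\ell(y)=L+\log\langle y\rangle$ and $R=\sqrt{2sL}$, so that $G(R)=\epsilon G(0)$. The noise density is $f=\phi*\nu$. For an input law $\mu$, write $m=\mu*\phi$ and $q=m*\nu$. The Gaussian input has output density $q_G=G*\nu$.

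**Lemma 1.** *(a) If $\int x^2d\mu\le P$, then $c\epsilon\langle y\rangle^{-1-\alpha}\le q\le1$ and $\|q-m\|_1\le C\epsilon$. Moreover, $\Theta_q=\nu*\log q-\log q$ satisfies $|\Theta_q|\le C\epsilon\ell$.*

*(b) We have $q_G\le G+C\epsilon$. For a constant $c_\epsilon=1-O(\epsilon)$, the function $w=\log(q_G/(c_\epsilon G))$ satisfies*

$$
0\le w\le C\min\{\epsilon/G,\langle y\rangle^2\},\qquad \inf_{|y|\ge R}w(y)\gtrsim1 .
$$

*Proof.* By (2), $f\ge c\epsilon\langle y\rangle^{-1-\alpha}$. Since $\mu\{x^2\le2P\}\ge1/2$, the same form of bound holds for $q$. Hence $|\log q|\le C\ell$. Symmetry of $\nu$ and Taylor's formula give $\|f-\phi\|_1\le C\int\min(v^2,1)d\nu\le C\epsilon$. This bounds both $\|q-m\|_1$ and $\|q_G-G\|_\infty$.

For $Y=X+N$ we have $(\log q)''(y)=\operatorname{Var}(N_G\mid Y=y)-1$. By Jensen's inequality,

$$
\exp\big(\tfrac12\mathbb E[N_G^2\mid Y=y]\big)\le\mathbb E[e^{N_G^2/2}\mid Y=y]=\frac1{\sqrt{2\pi}\,q(y)},
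$$

so $|(\log q)''|\le C\ell$. The symmetric second difference of $\log q$ with step $v$ is therefore at most $C\ell v^2$ in modulus for $|v|\le1$, and at most $C(\ell+\log|v|)$ otherwise. Integrating against $\nu$ proves (a).

For (b), take $c_\epsilon=\int_{|v|\le1}e^{-v^2/2s}d\nu$. Then

$$
q_G(y)=G(y)\int_{|v|\le1}e^{-v^2/2s}\cosh\frac{yv}s\,d\nu+\int_{|v|>1}G(y-v)\,d\nu\ge c_\epsilon G(y)+c\epsilon\langle y\rangle^{-1-\alpha}.
$$

This gives the lower bounds, because $\langle y\rangle^{-1-\alpha}/G$ increases on $[R,\infty)$. The upper bounds follow from $q_G\le\min(G+C\epsilon,1)$. ∎

### B. Problem formulation

The channel is $Y=X+N$, with feasible set $\Omega=\{\mu:\int x^2d\mu\le P\}$. Write $I(\mu)=h(q)-h(N)$ for the mutual information, $\mathcal C=\sup_\Omega I$ for the capacity, and $I_G=I(g)$. Let $D_\mu=D(q\|q_G)$. Since $h(q)-h(q_G)=-D_\mu-\int(q-q_G)\log q_G$, we have

$$
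I(\mu)-I_G=-D_\mu-\frac{P-\int x^2d\mu}{2s}-\int(m-G)(w+\Theta_{q_G}). \tag{3}
$$

For each $\epsilon$, the density $f$ is positive, continuous and comparable to $\langle y\rangle^{-1-\alpha}$. By [5, Sec. IV], an optimal input therefore exists, and each optimal $\mu$ has a multiplier $\lambda\ge0$ such that

$$
\Phi(x):=\mathcal C+h(N)+\lambda(x^2-P)+(f*\log q)(x)\ge0, \tag{4}
$$

with equality on the support of $\mu$.

The ratio in (1) equals $1$ at both endpoints and exceeds $1$ between them, by strict concavity of $\tanh$. Its maximizer $\tau\in(0,\beta)$ is the unique solution of

$$
\beta+\tau=\cosh^2\tau\,(\tanh\beta+\tanh\tau). \tag{5}
$$

Put $\gamma=\beta-\tau$, $\omega=\frac12(1+\tanh\tau/\tanh\beta)$ and $n_*=2M_*$. Then $1<\kappa<2\omega<2$, and

$$
e^{-2\beta n_*}=\epsilon^\kappa,\qquad e^{-(\beta+\tau)n_*}=\epsilon^\omega,\qquad n_*=\frac{L\coth\beta}{2\cosh^2\tau}. \tag{6}
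$$

### C. Hermite coordinates

Let $\psi_k$ be the orthonormal Hermite functions, with $\psi_0(\xi)=\pi^{-1/4}e^{-\xi^2/2}$. They are uniformly bounded. Their three-term recurrence and the Cauchy–Schwarz inequality give $\int\langle\xi\rangle^2|\psi_k|\le C(k+1)^2$. Mehler's formula [12] states that, for $t>0$,

$$
\sum_k e^{-tk}\psi_k(\xi)\psi_k(\eta)=\frac{\exp\left(-\frac12(\xi^2+\eta^2)\coth t+\xi\eta/\sinh t\right)}{\sqrt{\pi(1-e^{-2t})}}. \tag{7}
$$

In particular, for $\theta>0$ and complex $z$,

$$
\sum_k e^{-2\theta k}|\psi_k(z)|^2=\frac{\exp\left(-(\Re z)^2\tanh\theta+(\Im z)^2\coth\theta\right)}{\sqrt{\pi(1-e^{-4\theta})}}. \tag{8}
$$

Let $a^2=(s/P)\tanh\beta$ and $b^2=\coth\beta/(2s)$, so that $bR=\sqrt{2n_*}\cosh\tau$. The functions

$$
e_k(x)=\sqrt a\,\psi_k(ax),\qquad u_k(y)=\sqrt b\,\psi_k(by)/\sqrt{G(y)}
$$

form orthonormal bases of $L^2(dx)$ and $L^2(G)$, respectively. For $v\in L^2(G)$, write $\|v\|_G$ for its norm and $v_k=\int vu_kG$. Comparing exponents in (7) at $t=\beta$ gives $g(x)\phi(y-x)=G(y)\sum_k\sigma_ke_k(x)u_k(y)$, where $\sigma_k=\sigma_0e^{-\beta k}$ and $\sigma_0>0$ depends only on $P$. Thus

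$$
Tv:=g\cdot(\phi*v)=\sum_k\sigma_kv_ke_k,\qquad (ge_k)*\phi=\sigma_kGu_k. \tag{9}
$$

Taking $\theta=\tau$ and $\theta=\beta$ in (8) gives

$$
|u_k|\le Ce^{\tau k}G^{\omega-1},\qquad |u_k|\le Ce^{\beta k}. \tag{10}
$$

We also need a converse to (8). Define

$$
E_n(\xi)=\inf_{\theta\ge0}\exp\big(n\theta-\tfrac12\xi^2\tanh\theta\big).
$$

For $n>0$, the infimum is attained at $\theta_n(\xi)=\operatorname{arcosh}\max(1,|\xi|/\sqrt{2n})$, and $e^{-(\xi^2/2-n)_+}\le E_n(\xi)\le1$. Let $\mathcal H_n=\operatorname{span}(e_0,\dots,e_n)$. For even $n$, the function

$$
B_n(x)=\sum_{j\le n/2}\psi_j(ax/\sqrt2)^2
$$

belongs to $\mathcal H_n$ and has integral at most $C(n+1)$.

**Lemma 2.** *If $j\ge1$ and $\xi\ge\sqrt{2j}$, then $\psi_j(\xi)\ge cj^{-1/2}E_j(\xi)$. For even $n\ge2$ and all real $x$, $B_n(x)\ge cn^{-1}E_n(ax)$.*

*Proof.* Write $\theta_i=\theta_i(\xi)$, which decreases in $i$. For $i\le j$, the recurrence reads

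$$
\psi_i=2\cosh\theta_i\,\psi_{i-1}-\sqrt{1-1/i}\,\psi_{i-2}.
$$

By induction, $\psi_i\ge e^{\theta_i}\psi_{i-1}>0$. Also $\log E_j=-\xi^2/2+\int_0^j\theta_t\,dt$. Since $\theta_t-\theta_j\le\log(2\sqrt{j/t})$,

$$
\sum_{i=1}^j\theta_i\ge\int_0^j\theta_t\,dt-\int_0^1(\theta_t-\theta_j)\,dt\ge\int_0^j\theta_t\,dt-\tfrac12\log j-C.
$$

This proves the first claim. For the second, put $\xi=a|x|/\sqrt2$ and note that $E_{n/2}(\xi)^2=E_n(ax)$. It suffices to keep the term $j=\min(n/2,\lfloor\xi^2/2\rfloor)$ of $B_n$. ∎

## III. Capacity Bounds

We first improve the Gaussian input by perturbing essentially one Hermite coordinate. We then show that no input achieves a better exponent.

### A. Lower bound

**Lemma 3.** *Uniformly over $k\ge0$ and functions $0\le v\le2w$,*

$$
|v_k|\lesssim\epsilon^\omega e^{\tau k},\qquad\text{equivalently}\qquad|\sigma_kv_k|\lesssim\epsilon^\kappa e^{-\gamma(k-n_*)}. \tag{11}
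$$

*If $n$ is even and $|n-n_*|\le1$, then $w_n\gtrsim\epsilon^{\kappa/2}$.*

*Proof.* Splitting at $|y|=R$ and using Lemma 1(b) gives $\int wG^\omega\lesssim\epsilon^\omega$. With (10), this proves (11).

The integrand of $w_n=\sqrt b\int w\sqrt G\,\psi_n(by)\,dy$ is nonnegative where $b|y|\ge\sqrt{2n}$. By Lemmas 1 and 2, the interval $[R,R+1/R]$ contributes

$$
\gtrsim\sqrt\epsilon\,E_{n_*}(bR)=\epsilon^\omega e^{\tau n_*}=\epsilon^{\kappa/2}.
$$

Where $b|y|<\sqrt{2n}$, the integrand has modulus at most $C\epsilon/\sqrt G\le C\epsilon^{(1+\tanh^2\tau)/2}$. This region is negligible, because (6) gives

$$
\kappa=1+\coth\beta\Big(\tanh\tau-\frac{\tau}{\cosh^2\tau}\Big)<1+\coth\beta\tanh^3\tau<1+\tanh^2\tau .\qquad∎
$$

**Theorem 1.** *Under (2), with $P$ fixed, $\mathcal C-I_G\gtrsim\epsilon^\kappa$.*

*Proof.* Take an even $n$ with $|n-n_*|\le1$, and put

$$
\chi=-e_n+c_1e_0+c_2e_2,\qquad U=-\sigma_nu_n+c_1\sigma_0u_0+c_2\sigma_2u_2 .
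$$

We have $\operatorname{span}(u_0,u_2)=u_0\cdot\operatorname{span}(1,y^2)$ with $u_0>0$. The $L^2(G)$ pairing of $\operatorname{span}(u_0,u_2)$ with $\operatorname{span}(1,y^2)$ is therefore nondegenerate. Hence we can choose $c_1,c_2=O(\sigma_n)$ so that $U$ is orthogonal to $1$ and $y^2$.

Since $|\chi|\le C$, the measure $\mu_\delta=g(1+\delta\chi)dx$ is positive for small $\delta>0$. By (9), $\mu_\delta*\phi=G(1+\delta U)$, so $\mu_\delta$ has mass $1$ and second moment $P$. Data processing and the chi-square bound give $D_{\mu_\delta}\le\delta^2\|U\|_G^2\le C\delta^2\sigma_n^2$. Moreover,

$$
|w_0|+|w_2|+\|\Theta_{q_G}\|_G\lesssim\epsilon^\omega,
$$

which is negligible compared with $w_n$ since $\omega>\kappa/2$. Thus (3) gives

$$
I(\mu_\delta)-I_G\ge\tfrac12\delta\sigma_nw_n-C\delta^2\sigma_n^2. \tag{12}
$$

Here $\sigma_n$ is comparable to $\epsilon^{\kappa/2}$. Choose $\delta=L^{-K}$ with $K\ge1$ so large that $\delta\sigma_n=o(w_n)$, and apply Lemma 3. ∎

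### B. Upper bound

The main task is to bound $-\int(m-G)w$ in (3). We add to $w$ a correction supported in $[-R,R]$ that makes its image under $T$ nonnegative and of small integral. An additional test function $H$ will give information about constellations.

**Lemma 4.** *There are constants $K_0,K_1$ with the following property. Let $n\ge n_*/2$ be even, with $\zeta:=e^{-(\beta+\tau)(n_*-n)}\le L^{-K_0}$. For every $\mu\in\Omega$ and every nonnegative $H\in\mathcal H_n$ with $\int H\le1$,*

$$
e^{2\beta n}\Big(I(\mu)-I_G+\frac{D_\mu}4\Big)+\zeta\int\frac{B_n}g\,d\mu+\sqrt\zeta\Big(\int H-\int\frac Hg\,d\mu\Big)\le L^{K_1}\zeta. \tag{13}
$$

*Proof.* The integrals are finite because $a^2>1/P$. Put $\Lambda=e^{-2\beta n}$, and let $\Pi$ be the orthogonal projection of $L^2(G)$ onto $\operatorname{span}(u_0,\dots,u_n)$. All implied constants below are independent of $n,H,\mu$. By (6),

$$
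\zeta=\epsilon^\omega e^{(\beta+\tau)n},\qquad\zeta\Lambda=\epsilon^\omega e^{-\gamma n}\ge\epsilon^\kappa .
$$

*Step 1: a one-sided truncation bound.* We claim that for some constant $K_2$ and all $0\le v\le2w$,

$$
\|T(v-\Pi v)\|_1\lesssim\zeta\Lambda,\qquad T(v-\Pi v)\ge-L^{K_2}\zeta\Lambda B_n. \tag{14}
$$

By (11), $|\sigma_kv_k|\lesssim\zeta\Lambda e^{-\gamma(k-n)}$, which gives the first bound. For the second, fix $x$ and let $\theta=\theta_n(ax)$.

If $\theta\le\gamma$, apply (8) at some $\theta'\in[1/n,\gamma-1/n]$ within $1/n$ of $\theta$. This changes the exponent defining $E_n(ax)$ by $O(1)$, so

$$
\sum_{k>n}|\sigma_kv_ke_k(x)|\lesssim\zeta\Lambda E_n(ax)\sum_{k>n}e^{-(\gamma-\theta')(k-n)}\lesssim\zeta\Lambda E_n(ax).
$$

If $\theta>\gamma$, use $Tv\ge0$ together with

$$
|T\Pi v(x)|\lesssim\zeta\Lambda E_n(ax)\sum_{k\le n}e^{(\theta-\gamma)(k-n)}\lesssim\zeta\Lambda E_n(ax).
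$$

In both cases, Lemma 2 gives (14).

*Step 2: the correction.* Let

$$
S=(L^{K_2}+1)\zeta\Lambda B_n-\sqrt\zeta\Lambda H\in\mathcal H_n .
$$

Its coefficients in the basis $e_k$ have modulus at most $C\|S\|_1\lesssim\sqrt\zeta\Lambda$. Hence $S=T\tilde S$, where $\tilde S=\Pi\tilde S$ and $|\tilde S_k|\lesssim\sqrt\zeta e^{-\beta n}$. Consider the equation

$$
r=\tilde S-\Pi\big(w-r\mathbf 1_{|y|>R}\big). \tag{15}
$$

From (10) and $\int_{|y|>R}G^\omega\le C\epsilon^\omega$, we obtain $\|\Pi(r\mathbf 1_{|y|>R})\|_\infty\le C\zeta\|r\|_\infty$. Also $\|\tilde S\|_\infty\lesssim\sqrt\zeta$ and $\|\Pi w\|_\infty\lesssim\zeta$. By contraction, (15) has a solution in the range of $\Pi$ with $\|r\|_\infty\lesssim\sqrt\zeta$.

For large $K_0$, Lemma 1(b) gives $\|r\|_\infty\le\min(1,\inf_{|y|\ge R}w)$. Thus $v=w-r\mathbf 1_{|y|>R}$ satisfies $0\le v\le2w$. Equations (11) and (15) then give $|r_k|\lesssim\sqrt\zeta e^{-\beta n}$. By Parseval's identity and (10), the function $\bar r=r\mathbf 1_{|y|\le R}$ satisfies

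$$
\|\bar r\|_G^2\lesssim\zeta\Lambda,\qquad\|\bar r\|_\infty\lesssim\sqrt\zeta\,e^{-\gamma n}\epsilon^{\omega-1}\le\zeta\Lambda/\epsilon. \tag{16}
$$

Since $w+\bar r=v-\Pi v+\tilde S$, the bounds (14) yield

$$
T(w+\bar r)\ge\zeta\Lambda B_n-\sqrt\zeta\Lambda H,\qquad\int T(w+\bar r)\le L^K\zeta\Lambda-\sqrt\zeta\Lambda\int H.
$$

Now $\int m(w+\bar r)=\int g^{-1}T(w+\bar r)\,d\mu$ and $\int G(w+\bar r)=\int T(w+\bar r)$. Therefore

$$
-\int(m-G)w\le\int(m-G)\bar r+L^K\zeta\Lambda-\zeta\Lambda\int\frac{B_n}g\,d\mu-\sqrt\zeta\Lambda\Big(\int H-\int\frac Hg\,d\mu\Big). \tag{17}
$$

*Step 3: the remaining terms.* The variational inequality $2\int q\bar r\le D_\mu+\log\int q_Ge^{2\bar r}$, with $|\bar r|\le1$, gives

$$
\int(q-q_G)\bar r\le\tfrac12D_\mu+C\int q_G\bar r^2 .
$$

On $[-R,R]$ we have $q_G\le CG$. Replacing $q-q_G$ by $m-G$ costs at most $C\epsilon\|\bar r\|_\infty$. By (16), $\int(m-G)\bar r\le D_\mu/2+L^K\zeta\Lambda$.

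Finally, Pinsker's inequality and Lemma 1 give $\|m-G\|_1\le C(\sqrt{D_\mu}+\epsilon)$. Use this on $|y|\le1/\epsilon$, and use the second moment bound outside. The result is

$$
\Big|\int(m-G)\Theta_{q_G}\Big|\le C\epsilon L\big(\sqrt{D_\mu}+\epsilon\big)\le\tfrac14D_\mu+CL^2\epsilon^2 .
$$

Since $\epsilon^2\le\zeta\Lambda$, substituting these bounds and (17) into (3) proves (13). ∎

**Theorem 2.** *Under (2), with $P$ fixed, there is an even $n=n_*-O(\log L)$ such that every $\mu\in\Omega$ with $I(\mu)\ge I_G$ satisfies*

$$
I(\mu)-I_G\lesssim\epsilon^\kappa,\qquad D_\mu\lesssim\epsilon^\kappa,\qquad\int\frac{B_n}g\,d\mu\lesssim1, \tag{18}
$$

$$
\int\frac Hg\,d\mu\ge\frac12\int H\qquad\text{for every nonnegative }H\in\mathcal H_n. \tag{19}
$$

*Proof.* Take the largest even $n$ with $\zeta\le L^{-\max(K_0,2K_1+2)}$. Then $n=n_*-O(\log L)$ and $e^{-2\beta n}\lesssim\epsilon^\kappa$. Setting $H=0$ in (13) gives (18). If $\int H=1$, then (13) gives $1-\int(H/g)\,d\mu\le L^{K_1}\sqrt\zeta\le1/L$, which proves (19). ∎

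### C. Asymptotic analysis

Theorems 1 and 2 together give

$$
L^{-K}\epsilon^\kappa\le\mathcal C-I_G\le L^K\epsilon^\kappa. \tag{20}
$$

With $\theta=t\beta$, the ratio in (1) equals $1+\beta^2t(1-t)/3+O(\beta^4)$. Hence $\kappa=1+1/(24P)+O(P^{-2})$ as $P\to\infty$. Taking $\theta=\sqrt\beta$ shows that $\kappa\to2$ as $P\to0$.

**Remarks.** A regular perturbation of size $\epsilon$ would suggest a gain of order $\epsilon^2$. Here the perturbation is singular, because impulses dominate the output beyond $|y|\approx R$. Coordinate $k$ of $m/G$ can be moved by about $\sigma_k$ without making the input negative, and it is rewarded at rate $w_k$. These two quantities cross at $k\approx n_*$. The tail index affects them only through powers of $L$, which explains why $\kappa$ does not depend on $\alpha$.

## IV. Constellation Shaping

### A. Low-complexity shaping

The gain in Theorem 1 survives discretization by a single Gauss quadrature rule, with nearly the fewest points possible.

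**Theorem 3.** *Under (2), with $P$ fixed, every constellation in $\Omega$ with rate at least $I_G$ has at least $M_*-O(\log L)$ points. There is a constellation in $\Omega$ with $M_*+O(\log L)$ points whose rate exceeds $I_G$ by at least $L^{-K}\epsilon^\kappa$.*

*Proof.* Let $n$ be as in Theorem 2. If $\mu$ has at most $n/2$ points $x_j$, then $H=\prod_j(x-x_j)^2e^{-a^2x^2/2}$ violates (19). This proves the first claim.

For the second, take $\delta\le1/L$ and $\chi$ from Theorem 1, and an integer $M\in[M_*,2M_*]$. Let $x_j,\varpi_j$ be the nodes and weights of the $M$-point Gauss rule for the weight function $(1+\delta\chi)e^{-a^2x^2/2}$. Put $\pi_j=\varpi_je^{a^2x_j^2/2}$, and let $\mu'$ place mass $\pi_jg(x_j)$ at $x_j$.

By exactness, $x_j$ is the mean of the density proportional to the weight function times the squared $j$-th Lagrange polynomial. The Cauchy–Schwarz inequality and the Hermite recurrence thus give $a^2x_j^2\le(1+C\delta)4M=4M+O(1)$. By Lemma 2, $B_{2M-2}(x_j)\ge c/M$. Exactness for $B_{2M-2}$ now yields $\sum_j\pi_j\le CM^2$.

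Let $m'=\mu'*\phi$ and $m=\mu_\delta*\phi$. By (9) and exactness,

$$
\frac{m'-m}G=\sum_{k\ge2M}\sigma_kd_ku_k,\qquad d_k=\sum_j\pi_je_k(x_j)-\int(1+\delta\chi)e_k=O(k^2).
$$

For $v\in\{1,y^2\}$, we have $vG=(\tilde vg)*\phi$ for a polynomial $\tilde v$ of degree at most two. Hence $|v_k|=\sigma_k|\int\tilde ve_k|\le Ck^2\sigma_k$, so (11) also holds for these $v$ when $k\ge n_*$. With $\Xi=\epsilon^\kappa e^{-\gamma(2M-n_*)}$, it follows that

$$
\|(m'-m)/G\|_G^2\lesssim\Xi,\qquad\Big|\int(m'-m)v\Big|\lesssim\Xi\quad(v=1,\ y^2,\ w).
$$

Multiply $\mu'$ by $\min\{1/\mu'(\mathbb R),\,P/\int x^2d\mu'\}$ and place any missing mass at $0$. The result lies in $\Omega$ and has at most $M+1$ points. Its power deficit is $\lesssim\Xi$, as is the $L^2(G)$ norm of the change in $m'/G$.

Repeating the derivation of (12) therefore gives the same bound, with a larger $C$ and an additional error $\lesssim\Xi+\epsilon\sqrt\Xi$. This error is negligible for $M=\lceil M_*+K'\log L\rceil$ with $K'$ a large constant. ∎

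### B. Geometric shaping

From now on, $\mu$ is a capacity-achieving input. Define

$$
A=\frac{\sqrt{2n_*}}a=2\Big(\frac{M_*P\sqrt{1+2P}}{1+P}\Big)^{1/2}.
$$

The function $F=g\Phi$ from (4) has the form $TW$, where $W=\nu*\log q+\lambda y^2+\text{const}$. By (8) and (9), it extends to an entire function. We first estimate its coefficients and then locate its zeros.

**Lemma 5.** *The function $\rho=W-w$ satisfies $|\rho|\le C\ell+o(1)y^2$ and*

$$
\|\rho\|_G^2+\int_{|y|\le2L}q_G\rho^2\lesssim\epsilon^\kappa .
$$

*Moreover, $|\sigma_kW_k|\lesssim\epsilon^\kappa\min\{1,e^{-\gamma(k-n_*)}\}$ for all $k$.*

*Proof.* We have $F\ge0$ and $\int F=\mathcal C-I_G-D(q_G\|q)\lesssim\epsilon^\kappa$. Hence $|\sigma_kW_k|=|\int Fe_k|\lesssim\epsilon^\kappa$.

Write $\rho=\tilde\rho+c_1+c_2y^2$, where $\tilde\rho=\log(q/q_G)+\Theta_q$ and $|\tilde\rho|\le C\ell$. We use the inequalities

$$
\log^2t\le C(1+|\log t|)^2(\sqrt t-1)^2,\qquad\int(\sqrt q-\sqrt{q_G})^2\le D_\mu .
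$$

With (18) and Lemma 1, they give $\int_{|y|\le2L}q_G\tilde\rho^2\lesssim\epsilon^\kappa$. Since $G\le2q_G$ and the tail of $G$ beyond $2L$ contributes $O(e^{-cL^2})$, also $\|\tilde\rho\|_G^2\lesssim\epsilon^\kappa$.

For $k=0,2$, we have $|W_k|+|w_k|\lesssim\epsilon^{\kappa/2}$. The nondegenerate pairing used in Theorem 1 then gives $|c_1|+|c_2|\lesssim\epsilon^{\kappa/2}$, which proves the bounds on $\rho$. For $k\ge n_*$, the last claim follows from $|W_k|\le|w_k|+\|\rho\|_G$ and (11). ∎

Put $Z(\theta)=\epsilon^\kappa\exp\big(n_*(\theta-\sinh\theta\cosh\theta)\big)$.

**Lemma 6.** *Fix $\theta_0\in(\gamma,\beta)$. For small $\epsilon$, $F(x)>0$ for all real $x$ with $|x|\ge A\cosh\theta_0$, and $F(\pm A\cosh\theta_0)\ge Z(\theta_0)$.*

*Proof.* The estimates are invariant under reflection, so take $x>0$. We have $\Phi=\phi*w+\phi*\rho$, and Lemma 1(b) gives

$$
(\phi*w)(x)\gtrsim\phi((R-x)_+)\ge\phi(R-x). \tag{21}
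$$

At $x=A\cosh\theta$, direct substitution gives $g(x)\phi(R-x)=cZ(\theta)e^{n_*J(\theta)}$, where

$$
J(\theta)=2\beta-\theta+\sinh\theta\cosh\theta-\tanh\beta\cosh^2\tau-\coth\beta\,(\cosh^2\theta+\cosh^2\tau)+\frac{2\cosh\theta\cosh\tau}{\sinh\beta}.
$$

At $\theta=\gamma$, the last two terms sum to $-\sinh\gamma\cosh\gamma-\sinh\tau\cosh\tau$. Hence $J(\gamma)=0$ by (5). Also

$$
J'(\theta)=\frac{2\sinh\theta}{\sinh\beta}\big(\cosh\tau-\cosh(\beta-\theta)\big)>0\qquad(\gamma<\theta\le\beta).
$$

We consider three ranges of $x$.

*(i) $x=A\cosh\theta$ with $\theta_0\le\theta\le\beta$.* For $k\le n_*$, Lemma 5 and (11) give $|\sigma_k\rho_k|\lesssim\epsilon^\kappa e^{\gamma(n_*-k)}$. By (8), these terms contribute $\lesssim Z(\theta)$ to $|T\rho(x)|$. By the Cauchy–Schwarz inequality and (8), the remaining terms contribute at most

$$
C\|\rho\|_G\,e^{-(\beta-\theta)n_*-n_*\sinh\theta\cosh\theta}\lesssim Z(\theta).
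$$

On the other hand, $Tw(x)\gtrsim Z(\theta)e^{n_*J(\theta_0)}$ by (21). Thus $F(x)\ge Z(\theta)$.

*(ii) $x_1\le x\le L$, where $x_1=A\cosh\beta$.* The Cauchy–Schwarz inequality over all $k$ gives $(T|\rho|)(x_1)\lesssim Z(\beta)$. Equivalently,

$$
(\phi*|\rho|)(x_1)\lesssim e^{-n_*J(\beta)}\phi(R-x_1).
$$

Split $\int\phi(y-x)|\rho(y)|\,dy$ at $R$ and $2L$.

- For $y\le R$, the ratio $\phi(y-x)/\phi(R-x)$ is nonincreasing in $x$. This part is therefore $\lesssim e^{-n_*J(\beta)}\phi(R-x)$.
- For $R<y\le2L$, we have $q_G\gtrsim\epsilon$. By Lemma 5, this part is $\lesssim\epsilon^{(\kappa-1)/2}\phi((R-x)_+)$.
- The part $y>2L$ is at most $e^{-L^2/4}$.

Each part is negligible compared with (21), so $\Phi(x)>0$.

*(iii) $x>L$.* Lemma 1 gives $w\ge y^2/(2s)-C\ell$. By Lemma 5, $\Phi(x)\ge x^2/(4s)-C\ell(x)>0$. ∎

**Theorem 4.** *Under (2), with $P$ fixed and $\epsilon\to0$, every capacity-achieving input has finitely many points $x_1,\dots,x_M$, and*

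$$
M=\Big(\frac{\kappa}{4\beta}+o(1)\Big)\log\frac1\epsilon,\qquad\max_j|x_j|\le(\cosh\gamma+o(1))A .
$$

*The uniform distribution on the points $x_j/A$ converges weakly to the semicircle law $\frac2\pi\sqrt{1-x^2}\,dx$ on $[-1,1]$.*

*Proof.* The support lies in the real zero set of the entire function $F$. Lemma 6 therefore gives finiteness and the bound on $\max_j|x_j|$.

Consider the subharmonic functions $V_\epsilon(z)=n_*^{-1}\log(\epsilon^{-\kappa}|F(Az)|)$. For each fixed $\theta\in(0,\gamma)$, Lemma 5 and (8) give

$$
V_\epsilon(z)\le Q_\theta(z)+o(1),\qquad Q_\theta(z)=\theta-(\Re z)^2\tanh\theta+(\Im z)^2\coth\theta .
$$

We use the following compactness theorem [14, Thm. 4.1.9]. A sequence of subharmonic functions on $\mathbb C$, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $V$. In the latter case, $V$ dominates the pointwise upper limit of the subsequence.

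Lemma 6 excludes the first case. Starting from any sequence $\epsilon\to0$, pass to such a subsequence. Then $V\le Q_\theta$ almost everywhere, hence everywhere, for $0<\theta\le\gamma$.

For $t=\theta+i\varphi$ with $\theta>0$, set

$$
\tilde V(t)=V(\cosh t)-\Re\big(t-\tfrac12\sinh2t\big),\qquad\Psi(\theta)=\max_\varphi\tilde V(\theta+i\varphi).
$$

The function $\tilde V$ is subharmonic and $2\pi i$-periodic, so $\Psi$ is convex by the three-circles theorem. At $\theta'=\theta$, the function $\theta'\mapsto Q_{\theta'}(\cosh t)$ has value $\Re(t-\frac12\sinh2t)$ and derivative zero. Using $V\le Q_{\min(\theta,\gamma)}$ for the upper bounds and Lemma 6 for the lower bound, we obtain

$$
\Psi(\theta)\le0\quad(0<\theta\le\gamma),\qquad0\le\Psi(\theta)\le C(\theta-\gamma)^2\quad(\gamma<\theta<\beta).
$$

Thus $\Psi$ and its right derivative vanish at $\gamma$. Convexity forces $\Psi\ge0$, so $\Psi=0$ on $(0,\gamma)$. By the maximum principle, $\tilde V=0$ on $0<\Re t<\gamma$.

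This determines $V$ almost everywhere inside the ellipse with foci $\pm1$ and vertices $\pm\cosh\gamma$. The derivative of $t-\frac12\sinh2t$ with respect to $z=\cosh t$ is $-2\sqrt{z^2-1}$. The normal derivative of $V$ therefore jumps by $4\sqrt{1-x^2}$ across $[-1,1]$. Hence, inside the ellipse, $\nabla^2V/(2\pi)$ is the semicircle law. This measure has no atom at either vertex, because $V$ is finite there by Lemma 6 and upper semicontinuity.

Since $F\ge0$ on $\mathbb R$, each $x_j$ is a zero of multiplicity at least two. Consequently,

$$
\frac1{M_*}\sum_j\delta_{x_j/A}\le\frac1{2\pi}\nabla^2V_\epsilon ,
$$

and the right side converges vaguely to $\nabla^2V/(2\pi)$. Every weak limit of the left side is supported in $[-\cosh\gamma,\cosh\gamma]$, so it is dominated by the semicircle law. By Theorem 3, its mass is at least one. It therefore equals the semicircle law, which also shows that $M/M_*\to1$. ∎

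For comparison, the $M$-point Gauss–Hermite constellation for WGN [8] has semicircle radius asymptotic to $2\sqrt{MP}$. The optimal radius $A$ is smaller by the factor $(1+2P)^{1/4}(1+P)^{-1/2}$, which persists as the IN vanishes.

### C. Probabilistic shaping

The MB rule assigns to $x_j$ a probability proportional to $g(x_j)$. Over $[-A,A]$ these values range across a power of $\epsilon$, while the next theorem has only logarithmic error factors.

**Theorem 5.** *In the setting of Theorem 4, let $p_j$ be the probability of $x_j$. All but $o(M)$ of the points satisfy*

$$
L^{-3}g(x_j)\le p_j\le L^Kg(x_j).
$$

*Proof.* Take $n$ from Theorem 2. Since $n=n_*-O(\log L)$, Lemma 2 gives $B_n\gtrsim1$ on $[-A,A]$. By (18), the upper bound holds for all points in this interval. By Theorem 4, only $o(M)$ points lie outside it.

Suppose that at most $n/2$ points satisfy the lower bound. As in Theorem 3, choose a nonnegative $H\in\mathcal H_n$ that vanishes at them and has $\int H=1$. Its coefficients are bounded by $C$, so $\|H\|_\infty\le CL$. Then $\int(H/g)\,d\mu\le CML^{-2}\to0$, contradicting (19). Hence more than $n/2=M-o(M)$ points satisfy the lower bound. ∎

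## V. Numerical Values

The table evaluates the formulas in (1).

| SNR $P$ | $\beta$ | Gain exponent $\kappa$ | $M_*/\log(1/\epsilon)$ |
|---|---|---|---|
| −20 dB | 2.654 | 1.287 | 0.121 |
| −10 dB | 1.544 | 1.145 | 0.185 |
| 0 dB | 0.658 | 1.034 | 0.392 |
| 10 dB | 0.222 | 1.004 | 1.132 |

These are asymptotic constants, not simulation results. At moderate and high SNR, $\kappa$ is close to one, so the logarithmic factors in (20) can matter more than $\epsilon^{\kappa-1}$ at practical values of $\epsilon$.

## VI. Conclusions

For a real channel with fixed average power, WGN and weak symmetric power-law IN, the best input improves on the Gaussian input by $\epsilon^\kappa$ up to logarithmic factors. It is a constellation of asymptotically $\kappa\log(1/\epsilon)/(4\beta)$ points with a semicircular limiting geometry, and asymptotically as many points are needed just to match the Gaussian rate. We have not determined the exact logarithmic factor in the gain, or whether the largest point is asymptotic to $A$.
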